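# Newton's Method for Fractional Optimization with Many Multiplications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radzik proved that Newton's method maximizes a ratio of linear functions over 0/1 vectors in a strongly polynomial number of iterations. His proof requires numbers formed with few multiplications, and he left open whether such an analysis can work for generalized flows. We show that it can, for a variant of the method which lengthens its steps by repeated squaring.

Suppose first only that the objective values are quotients of integer polynomials in $N$ real numbers, with degrees at most $L$ and sums of absolute coefficients at most $2^L$. Then the variant reaches relative error $\varepsilon$ in $O(N^4\log^2(NL)\log(1/\varepsilon))$ calls to a linear optimization oracle, whatever the real numbers are. In this generality, deterministic methods restricted to the same parametric calls may need exponentially many of them to be exact.

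Over the vertices of a polytope, the variant is exact after a number of calls polynomial in the number of inequalities and in the straight-line complexity, a parameter from the theory of interior point methods. With a known bound on that parameter, this gives a strongly polynomial number of calls for bounded generalized flow polyhedra and for bounded polyhedra of the dual form.

## 1 Introduction

A *fractional optimization problem* consists of a finite set $\mathcal X\subseteq\mathbb R^p$ of *structures* and two vectors $a,b\in\mathbb R^p$. The task is to

$$\text{maximize}\quad \rho(x)=\frac{ax}{bx},\quad\text{subject to}\quad x\in\mathcal X,\ bx>0 .$$

Throughout we assume that $bx\ge 0$ on $\mathcal X$, that $ax\le0$ whenever $bx=0$, and that $ax>0$ for some structure. Let $\delta^*>0$ be the optimum, and put

$$h(\delta)=\max_{x\in\mathcal X}\,(a-\delta b)x .$$

We have access to an oracle for the nonfractional problem. A *call at $\delta$* returns a structure attaining $h(\delta)$, with ties broken arbitrarily. The call *succeeds* if $h(\delta)>0$. This happens exactly when $\delta<\delta^*$, and the answer $x$ then satisfies $\delta<\rho(x)\le\delta^*$. Newton's method, also called Dinkelbach's method [6], keeps replacing $\delta$ by $\rho(x)$.

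For $\mathcal X\subseteq\{0,1\}^p$, Radzik [12] bounded the number of iterations by $O(p^4\log^2p)$. Wang, Yang and Zhang [17] lowered the bound to $O(p^2\log p)$, and Dadush, Koh, Natura and Végh [5] obtained $O(p\log p)$ for a look-ahead variant. Related analyses exist for submodular line search [8] and, with lengthened steps, for quickest transshipments [14, 10].

Radzik's argument combines geometric convergence with *limited spread*: sums formed from $p$ given numbers occupy only polynomially many orders of magnitude (see also Goemans' lemma in [13]). Products of $p$ numbers can occupy exponentially many. Radzik therefore named generalized flows, where gains multiply along paths, as a case to which he saw no way of applying his analysis [12, Section 5]. A fixed point problem on paths with gains is treated in [5], by an argument specific to paths.

The other general tools have their own restrictions. Binary search depends on the lengths of the numbers. Parametric search [11] has to simulate the algorithm inside the oracle, and constrains the operations of that algorithm. The rounding of Frank and Tardos [7] needs structures with small integer coordinates.

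We study one simple variant of Newton's method, which sees nothing but the values $\rho(x)$ of the oracle's answers.

In Section 2 we show that a form of limited spread survives any polynomial number of multiplications. It is then the *logarithms* of the numbers that occupy few orders of magnitude (Lemma 1). As a result, the variant halves its error in a strongly polynomial number of calls (Theorem 1). This holds for every objective whose values are computed from the data by polynomially many arithmetic operations, for example on an arbitrary set of vertices of an arbitrary polytope. Under this hypothesis alone, exact optimization can require exponentially many calls (Theorem 2).

In Sections 3 and 4, $\mathcal X$ is the set of all vertices of a polytope. We determine, up to polynomial factors, how often the error can be halved in the worst case before the optimum is found. The answer is the *straight-line complexity* introduced by Allamigeon, Dadush, Loho, Natura and Végh [2] to analyze interior point methods (Theorems 4 and 5). Dadush, Koh, Natura, Olver and Végh [4] proved that it is polynomial for generalized flows. Our variant therefore solves fractional generalized flow problems exactly in a strongly polynomial number of calls (Theorem 6).

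An explicitly given fractional problem over a polytope is a linear program, and a recent preprint [15] announces a strongly polynomial algorithm for all linear programs. The point of Theorem 6 is thus not the solvability of these problems. It is that a Newton-type iteration solves them without looking into the oracle or the constraints. Theorem 1 also covers sets $\mathcal X$ over which linear optimization is NP-hard.

## 2 Newton's Method with Squaring

The method starts with $\delta=0$ and works in *rounds*. Below, $x$ always denotes the answer to the latest call.

1. Call at $\delta$. If the call fails, stop, since $\delta=\delta^*$. Otherwise set $u\leftarrow\rho(x)-\delta$.
2. Call at $\delta+2u$. If the call fails, set $\delta\leftarrow\delta+u$ and end the round. Otherwise set $v\leftarrow\rho(x)-\delta$.
3. As long as the call at $\delta+v^2/u$ succeeds, set $v\leftarrow\rho(x)-\delta$.
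4. Set $u\leftarrow v$ and return to Step 2.

Step 1 is the Newton step. Steps 2–4 are a doubling search on the logarithm of the step length, an idea familiar from [3, 9]. Normally such a search takes time depending on the magnitude of the numbers. It matters here that $u$ and $v$ are always read off actual structures.

For $\theta\in\mathbb R^N$ and an integer $L$, let $R(\theta,L)$ be the set of numbers $f(\theta)/g(\theta)$, where $g(\theta)\ne0$ and each of $f,g$ is an integer polynomial of degree at most $L$ and norm at most $2^L$. The *norm* is the sum of the absolute values of the coefficients. We take $N,L\ge2$.

An instance has *type* $(N,L)$ if all values $\rho(x)$ lie in $R(\theta,L)$ for one $\theta\in\mathbb R^N$. The method is not told $\theta$, $N$ or $L$. Our bounds depend on $L$ only through $\log L$. An arithmetic operation on two members of $R(\theta,L)$ gives a member of $R(\theta,2L+1)$. Hence numbers computed from $\theta$ and $1$ by $s$ operations lie in $R(\theta,2^{s+1})$.

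Plain Newton steps are too slow for such instances. Take the cost–weight pairs $(2^{-j},4^{-j})$ for $0\le j<2^n$. The ratios $2^j$ are products of distinct numbers from among $2^{2^k}$, $0\le k<n$. A call at $\delta\ge1$ returns a ratio below $4\delta$, so Newton's method needs $\Omega(2^n)$ iterations even to reach $\delta^*/2$.

The next lemma takes the place of Radzik's Lemma 2. It is a finite form of the classical principle that numbers of very different growth are algebraically independent [18]. Its proof is a pigeonhole count, as in Siegel's lemma. Logarithms are to base 2. Put

$$k(N,L)=\lceil (N+1)\log((N+2)L)\rceil+2,\qquad \sigma(N,L)=(N+1)\,k(N,L).$$

Thus $\sigma(N,L)=O(N^2\log(NL))$.

**Lemma 1** *Let $r_1,\dots,r_q\in R(\theta,L)$ satisfy $r_1\ge2$ and $r_{i+1}\ge r_i^2$ for all $i<q$. Then $q\le\sigma(N,L)$.*

**Proof.** Write $k=k(N,L)$, $T=2^k$ and $M=N+2$, so that $T>3(ML)^{N+1}$. Suppose $q>(N+1)k$, and let $s_j=r_{1+jk}$ for $0\le j<M$. Then $s_0\ge2$ and $s_{j+1}\ge s_j^T$.

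For an integer $0\le\alpha<T^M$ with base-$T$ digits $\alpha_0,\dots,\alpha_{M-1}$, put $w_\alpha=\prod_js_j^{\alpha_j}$. If adding 1 to $\alpha$ causes $j$ carries, then

$$\frac{w_{\alpha+1}}{w_\alpha}=\frac{s_j}{\prod_{l<j}s_l^{T-1}}=s_0\prod_{l<j}\frac{s_{l+1}}{s_l^T}\ge2 .$$

Each $w_\alpha$ therefore exceeds the sum of its predecessors, and all $2^{T^M}$ subset sums of the $w_\alpha$ are distinct.

Write $s_j=f_j(\theta)/g_j(\theta)$ and define the polynomials

$$F_\alpha=\prod_j f_j^{\alpha_j}g_j^{T-1-\alpha_j}.$$

The value $F_\alpha(\theta)$ is $w_\alpha$ times a nonzero factor independent of $\alpha$. So the subset sums of the $F_\alpha$ are $2^{T^M}$ distinct polynomials.

Let $\Delta=MLT$. Each $F_\alpha$ has degree less than $\Delta$ and norm at most $2^{\Delta-1}$, and there are $T^M\le2^\Delta$ of them. The subset sums thus use a common set of at most $\Delta^N$ monomials, with integer coefficients of absolute value at most $2^{2\Delta-1}$. There are at most $2^{3\Delta^{N+1}}$ such polynomials. Hence $T^{N+2}\le3(MLT)^{N+1}$, contrary to the choice of $T$. ∎

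**Lemma 2** *Let the instance have type $(N,L)$, and let $\sigma=\sigma(N,3L+1)$. A round makes at most $\sigma^2+\sigma+2$ calls. If it starts at $\delta<\delta^*$, receives $x$ in Step 1, and ends at $\delta'$, then*

$$0\le\delta^*-\delta'\le\min\Big\{\frac{\delta^*-\delta}{2},\ \delta^*-\rho(x)\Big\}.\tag{1}$$

**Proof.** Let $t=\delta^*-\delta$. During the round $u$ only grows and never exceeds $t$. The round ends with $t\le2u$. This gives (1).

The numbers $\delta$, $\delta+u$, $\delta+v$ and $\delta+t$ all lie in $R(\theta,L)$. The identity

$$\frac{f/g-f_0/g_0}{f'/g'-f_0/g_0}=\frac{(fg_0-f_0g)\,g'}{(f'g_0-f_0g')\,g}$$

shows that $v/u$ and $t/u$ lie in $R(\theta,3L+1)$.

A success in Step 2 gives $v/u>2$, and each success in Step 3 at least squares $v/u$. By Lemma 1, $v$ takes at most $\sigma$ values in one pass through Steps 2 and 3. The pass therefore makes at most $\sigma+1$ calls.

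The pass ends with $t\le v^2/u$, that is, $(t/v)^2\le t/u$, and then $v$ becomes the new $u$. Also $t/u>2$ whenever Step 2 succeeds. So the values of $t/u$ at the successes of Step 2, read backwards, satisfy the hypothesis of Lemma 1. There are at most $\sigma$ passes. Step 1 and the final failure in Step 2 add two calls. ∎

Since the initial error is $\delta^*$, Lemma 2 gives our first result.

**Theorem 1** *On an instance of type $(N,L)$, for any $0<\varepsilon\le1/2$, Newton's method with squaring finds a structure with $\rho(x)\ge(1-\varepsilon)\delta^*$ within $\lceil\log(1/\varepsilon)\rceil$ rounds and $O(N^4\log^2(NL)\log(1/\varepsilon))$ calls.*

Every query point is computed from at most three values of $\rho$ by a constant number of operations. So for rational data the numbers stay short.

The proof does not use the fractional form of $\rho$, or the fact that the oracle maximizes. Theorem 1 holds for any objective on a finite set with values in $R(\theta,L)$ and a positive maximum. It suffices to have an oracle that returns some value above a given threshold, or reports that there is none.

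The factor $\log(1/\varepsilon)$ cannot be removed.

**Theorem 2** *Let $n\ge2$ and $r<2^{n-1}$. Suppose a deterministic algorithm learns about $\mathcal X$ only through calls at values $\delta$ of its choice, and makes at most $r$ calls. If it outputs a number in $[(1-\varepsilon)\delta^*,\delta^*]$ on every instance of type $(n,n+2)$, then $\varepsilon\ge4^{-2r-1}$.*

**Proof.** Take digits $\xi_0=1$ and $\xi_l\in\{1,3\}$ for $1\le l<2^n$, and put $\rho_j=\sum_{l\le j}\xi_l4^{-l}$. The structures are the cost–weight pairs $(4^{-j}\rho_j,\,4^{-j})$, together with $(0,0)$. With $\theta_k=4^{-2^k}$ for $0\le k<n$, the instance has type $(n,n+2)$. We have $\rho_l\le\rho_j+4^{-j}$ for all $l$ and $j$. In particular $\delta^*\le2$.

A call at $\delta\ge\delta^*$ is answered by $(0,0)$. Otherwise let $j$ be the first index with $\rho_j>\delta$. For $l\ge j+2$ we have $\rho_l-\delta\le2(\rho_{j+1}-\delta)$, while the weight of structure $l$ is at most a quarter of that of structure $j+1$. So the answer is structure $j$ or $j+1$, and it depends only on $\xi_0,\dots,\xi_{j+1}$.

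An adversary who has fixed $\xi_0,\dots,\xi_k$ handles a call at $\delta$ as follows.

- If $\delta<\rho_k+3\cdot4^{-k-1}$, it sets $\xi_{k+1}=\xi_{k+2}=3$. Then $j\le k+1$, and the answer is determined.
- Otherwise it sets $\xi_{k+1}=\xi_{k+2}=1$. Then $\delta^*\le\rho_k+2\cdot4^{-k-1}<\delta$, and the answer is $(0,0)$.

After $r$ calls the digit $\xi_{2r+1}$ is still free. Its two values give optima that differ by $2\cdot4^{-2r-1}$. One output can serve both only if this difference is at most $2\varepsilon$. ∎

## 3 Generalized flows and straight-line complexity

From now on $\mathcal X$ is the vertex set of a nonempty polytope with $p\ge2$ inequalities, usually written as

$$P=\{x\in\mathbb R^p: Ax=d,\ x\ge0\}.$$

By Cramer's rule, the ratio of a vertex is a quotient of two determinants of order at most $p+1$ whose entries are data of the problem. After redundant equations are dropped, the instance has type $(O(p^2),O(p\log p))$. So on every polytope a round makes $p^{O(1)}$ calls, and it remains to count the rounds.

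In a *generalized network*, a flow $f_e$ entering the arc $e=(v,w)$ arrives at $w$ as $\gamma_ef_e$, where $\gamma_e>0$. A flow is feasible if $0\le f_e\le u_e<\infty$ on every arc and the net inflow at every vertex $v$ is at least $d_v$. We call $A$ a *gain matrix* if each column has at most one positive and at most one negative entry. We have two problems in mind.

**Fractional generalized flow problem (FGF)**

Maximize $af/bf$ over the feasible flows. Introduce slack variables, and in the equation for the tail of $e$ write $f_e$ as $u_e$ minus its slack. The feasible set then has the form $P$ with a gain matrix.

**Generalized capacity violation problem (GCV)**

Given weights $b_e\ge0$, find the least $\delta$ for which the capacities $u_e+\delta b_e$ admit a feasible flow. We assume that this $\delta$ exists and is positive. This is the analogue with gains of the transshipment problem MCVC in [12].

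By linear programming duality, the least total unmet demand at $\delta\ge0$ is

$$h(\delta)=\max\ \sum_vd_v\mu_v-\sum_{e=(v,w)}(u_e+\delta b_e)(\nu_e-\mu_v),$$

taken over $0\le\mu_v\le1$ and $\max\{\mu_v,\gamma_e\mu_w\}\le\nu_e\le1+\gamma_e$. So GCV is a fractional problem over a polytope $\{y:A^{\mathsf T}y\le c\}$ with a gain matrix $A$. A call asks for a basic optimal dual solution of a generalized maximum flow problem.

We now recall some notions from [2]. Let $c$ be an objective with a finite minimum over $P$, where for the moment $P$ may be unbounded. Put $\operatorname{gap}(x)=cx-\min_{x'\in P}cx'$ and

$$\varphi_e(g)=\max\{x_e: x\in P,\ \operatorname{gap}(x)\le g\},\qquad g\ge0 .$$

Coordinates with $\varphi_e=\infty$ are disregarded. The other functions $\varphi_e$ are nonnegative, nondecreasing, concave and piecewise linear.

For $C\ge1$, the *straight-line complexity* $S_C(P,c)$ is the least total number of pieces of continuous piecewise linear functions $\ell_e$ with $\varphi_e/C\le\ell_e\le\varphi_e$. Up to polynomial factors, it governs the number of iterations of the best path-following interior point method [2]. It can be exponential [1, 2]. The following is the only result on generalized flows that we use.

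**Theorem 3** [4] *There is an absolute constant $\kappa_0$ with the following property. If $A$ is a gain matrix with $p\ge2$ columns and $c$ has a finite minimum over $P$, then $S_C(P,c)\le p^{\kappa_0}$ for $C=p^{\kappa_0}$.*

An interval $I\subseteq(0,\infty)$ is *$C$-polarized* if every coordinate $e$ satisfies one of the following two conditions:

$$\varphi_e(g')\le C\varphi_e(g)\quad\text{for all } g\le g' \text{ in } I\qquad(e\text{ is flat}),\tag{2}$$

$$\frac{\varphi_e(g)}{g}\le C\,\frac{\varphi_e(g')}{g'}\quad\text{for all } g\le g' \text{ in } I\qquad(e\text{ is linear}).\tag{3}$$

The next two lemmas are essentially from [2]. We prove them in the form we need, without assuming strict feasibility.

**Lemma 3** *The half-line $(0,\infty)$ can be covered by at most $2S_C(P,c)+1$ intervals that are $2C$-polarized.*

**Proof.** Replace each piece of $\ell_e$ by the chord of $\varphi_e$ over the same interval. For the unbounded piece, take the limit of the chords. The chord lies between $\ell_e$ and $\varphi_e$, and it has the form $\alpha+\beta g$ with $\alpha,\beta\ge0$.

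Where $\beta g\le\alpha$ we have $\alpha\le\varphi_e(g)\le2C\alpha$. Where $\beta g\ge\alpha$ we have $\beta g\le\varphi_e(g)\le2C\beta g$. Cut each piece accordingly, and take the common refinement over all $e$. ∎

A nonempty polytope $Q=\{y:A^{\mathsf T}y\le c\}$ can be put in standard form by using the slacks $s=c-A^{\mathsf T}y$ as coordinates. Maximizing $dy$ over $Q$ is dual to minimizing $cx$ over $P$. Let $\operatorname{gap}(s)$ and $\psi_e$ be the analogues for $Q$ of $\operatorname{gap}(x)$ and $\varphi_e$.

**Lemma 4** *An interval that is $C$-polarized for $P$ is $2C$-polarized for $Q$.*

**Proof.** A slack that vanishes on $Q$ is flat. For every other slack and every $g>0$ we have $\psi_e(g)>0$, and we show that

$$g\le\varphi_e(g)\,\psi_e(g)\le2g.\tag{4}$$

This turns (2) for $\varphi_e$ into (3) for $\psi_e$, and (3) into (2), with $2C$ in place of $C$. The upper bound follows from $x_es_e\le xs=\operatorname{gap}(x)+\operatorname{gap}(s)$.

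For the lower bound, write $\psi=\psi_e(g)$. Duality for the program defining $\psi$ gives $\tau\ge0$ and $z\ge0$ with $z_e\ge1$ such that

$$zs=\psi-\tau g+\tau\operatorname{gap}(s)\qquad\text{for all } s=c-A^{\mathsf T}y .$$

An optimal $s$ shows that $\tau g\le\psi$. Let $x^*$ be optimal in $P$, so that $x^*s=\operatorname{gap}(s)$. Then $(z-\tau x^*)s$ has the constant value $\psi-\tau g$. Hence $A(z-\tau x^*)=0$ and $c(z-\tau x^*)=\psi-\tau g$. The point $x^*+(g/\psi)(z-\tau x^*)$ lies in $P$, has gap at most $g$, and has $e$th coordinate at least $g/\psi$. ∎

## 4 Newton's method on polytopes

Let $P$ be bounded, and measure gaps with the objective $c^*=\delta^*b-a$. Its minimum over $P$ is zero. For a call at $\delta_i<\delta^*$ with answer $x_i$, write

$$t_i=\delta^*-\delta_i,\qquad B_i=bx_i,\qquad G_i=\operatorname{gap}(x_i),\qquad H_i=h(\delta_i).$$

Then

$$H_i=t_iB_i-G_i>0,\qquad \delta^*-\rho(x_i)=G_i/B_i<t_i .\tag{5}$$

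Adding the optimality inequalities of two answers shows that $B_i\le B_l$ whenever $\delta_i>\delta_l$.

A sequence of successful calls is a *halving sequence* if $t_{i+1}\le\min\{t_i/2,\ G_i/B_i\}$ for all $i$. By (1), the successful calls in Step 1 form a halving sequence.

The values $G_i$ involve many multiplications, so we cannot argue from their arithmetic form. We use optimality instead. Within a polarized interval, the linear coordinates of $x_i$ shrink at least in proportion to $G_i$. After division by $G_i$, these parts of any $p+2$ answers are linearly dependent. So tiny multiples of earlier answers can cancel most of the linear part of some $x_i$, and with it most of its gap. The flat coordinates hardly move, and we obtain a point better than $x_i$ at $\delta_i$.

Dimension counts of a similar kind appear in the analysis of layered interior point steps [16, 2].

**Lemma 5** *Let $I$ be $C$-polarized and let $\omega=6pC$. Suppose $q$ successful calls satisfy $G_i\in I$ for all $i$, and $t_{i+1}\le\omega^{-2}G_i/B_i$ for all $i<q$. Then $q\le p+1$.*

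**Proof.** Suppose $q\ge p+2$. Partition the coordinates into a set $E_0$ of flat ones and a set $E_1$ of linear ones. The vectors

$$y_l=\big(1,\ (x_{l,e}/G_l)_{e\in E_1}\big),\qquad l=1,\dots,q,$$

satisfy a nontrivial relation $\sum_l\lambda_ly_l=0$. Choose an index $i$ maximizing $|\lambda_i|\omega^i$, and scale the relation so that $\lambda_i=-1$. Then

$$y_i=\sum_{l\ne i}\lambda_ly_l,\qquad|\lambda_l|\le\omega^{i-l}.\tag{6}$$

For $l<i$ put $\eta_l=t_iB_l/G_l$. The hypothesis and (5) give $\eta_l\le\omega^{-2(i-l)}$. With $\kappa=1/(\omega-1)$ we obtain

$$\sum_{l>i}|\lambda_l|\le\kappa,\qquad\sum_{l<i}|\lambda_l|\eta_l\le\kappa,\qquad\sum_{l<i}\lambda_l\ge1-\kappa .\tag{7}$$

The last inequality comes from the first coordinate of (6). It shows in particular that $i\ge2$. The gaps decrease, since $G_{l+1}<t_{l+1}B_{l+1}\le G_l$. For $l<i$ we also have

$$H_i+G_i=t_iB_i\le t_iB_l=\eta_lG_l.\tag{8}$$

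*A point of $P$.* For $e\in E_0$ let $z^e\in P$ attain $\varphi_e(G_i)$. For $e\in E_1$ let $z^e\in P$ attain $\varphi_e(G_{i-1})$. Put

$$\mu_l=\lambda_l\frac{G_i}{G_l},\qquad\zeta_0=C\sum_{l<i}|\mu_l|,\qquad\zeta_1=C\kappa\frac{G_i}{G_{i-1}},$$

$$z=x_i-\sum_{l<i}\mu_lx_l+\zeta_0\sum_{e\in E_0}z^e+\zeta_1\sum_{e\in E_1}z^e .$$

We check that $z\ge0$. For $e\in E_0$, (2) gives

$$z_e\ge-\sum_{l<i}|\mu_l|\,\varphi_e(G_l)+\zeta_0\,\varphi_e(G_i)\ge0 .$$

For $e\in E_1$, (6), (3) and (7) give

$$x_{i,e}-\sum_{l<i}\mu_lx_{l,e}=G_i\sum_{l>i}\lambda_l\frac{x_{l,e}}{G_l}\ \ge\ -G_i\,\kappa\, C\,\frac{\varphi_e(G_{i-1})}{G_{i-1}}=-\zeta_1\varphi_e(G_{i-1}).$$

The term $\zeta_1z^e$ makes up this deficit, so again $z_e\ge0$.

The vector $z$ is a linear combination of points of $P$. Let $s$ be the sum of its coefficients. By (8) we have $|\mu_l|\le|\lambda_l|\eta_l$, so (7) gives $s\ge1-\kappa>0$. Therefore $z/s\in P$.

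*This point is better than $x_i$.* Consider the affine function

$$D(x)=H_i-(a-\delta_ib)x=H_i+\operatorname{gap}(x)-t_i\,bx .$$

It is nonnegative on $P$, and $D(x_i)=0$. For $l<i$, (8) gives $|D(x_l)-G_l|\le\eta_lG_l$. Hence, by (7),

$$-\sum_{l<i}\mu_lD(x_l)\le-G_i\sum_{l<i}\lambda_l+G_i\sum_{l<i}|\lambda_l|\eta_l\le-(1-2\kappa)G_i .$$

Since $bx\ge0$ on $P$, we have $D(x)\le H_i+\operatorname{gap}(x)$ there. For $e\in E_0$, this and (8) give

$$\zeta_0D(z^e)\le CG_i\sum_{l<i}|\lambda_l|\frac{H_i+G_i}{G_l}\le C\kappa G_i .$$

For $e\in E_1$, (8) gives $H_i\le G_{i-1}$, so

$$\zeta_1D(z^e)\le2\zeta_1G_{i-1}=2C\kappa G_i .$$

Adding these estimates,

$$s\,D(z/s)\le\big(-1+(2+2pC)\kappa\big)G_i<0,$$

because $\omega-1>2+2pC$. This contradicts $D\ge0$ on $P$. ∎

**Theorem 4** *Let $P$ be a polytope, and suppose that $W$ intervals, each $C$-polarized for the objective $\delta^*b-a$, cover $(0,\infty)$. Then every halving sequence has length $O(pW\log(pC))$. In particular, for every $C\ge1$, Newton's method with squaring finds an optimal vertex within*

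$$O\big(p\log(pC)\,S_C(P,\delta^*b-a)\big)$$

*rounds, each of $p^{O(1)}$ calls.*

**Proof.** Only the last call of a halving sequence can have $G_i=0$. Let $k=1+\lceil2\log\omega\rceil$. For $j\ge i+k$ we have

$$t_j\le2^{-(k-1)}t_{i+1}\le\omega^{-2}G_i/B_i .$$

Suppose more than $(p+1)k$ of the gaps lay in one of the intervals. Taking every $k$th of these calls would contradict Lemma 5. So the length is at most $W(p+1)k+1$. The second statement follows from Lemmas 2 and 3. ∎

The converse also holds. Thus a class of polytopes has polynomially bounded halving sequences for all $a,b$ if and only if it has polynomial straight-line complexity $S_3$ for all objectives.

**Theorem 5** *Let $P$ be a polytope. Suppose that for all $a,b$ satisfying the assumptions of Section 1, every halving sequence has length at most $q$. Then $S_3(P,c)\le p(q+1)$ for every $c$.*

**Proof.** In this proof gaps are measured with $c$. Fix a coordinate $e$ that does not vanish on $P$. Since $P$ is bounded, $d\ne0$, so affine functions on $P$ can be written as linear ones. Take $bx=x_e$ and $ax=Kx_e-\operatorname{gap}(x)$. Choose $K$ so large that the call at $0$ succeeds and its answer maximizes $x_e$. Then $\delta^*=K-\tau^*$, where $\tau^*\ge0$ is the least value of $\operatorname{gap}(x)/x_e$.

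Start at $\delta_1=0$. As long as $\rho(x_j)<\delta^*$, put

$$\delta_{j+1}=\max\{(\delta_j+\delta^*)/2,\ \rho(x_j)\}.$$

This is a halving sequence, so it ends at some index $r\le q$. Write $\tau_j=K-\delta_j$, $g_j=\operatorname{gap}(x_j)$ and $B_j=x_{j,e}$. The answer $x_j$ maximizes $\tau_jx_e-\operatorname{gap}(x)$. Therefore

$$\varphi_e(g)\le B_j+(g-g_j)/\tau_j,$$

with equality at $g=g_j$. For $j<r$, from $g_j/B_j<\tau_j$ we get

$$g_j/(2B_j)\le\tau_{j+1}\le g_j/B_j,$$

and hence $g_{j+1}<g_j$. On $[g_{j+1},g_j]$ we thus have $\varphi_e(g)\le B_{j+1}+2gB_j/g_j$. The chord of $\varphi_e$ over this interval is at least $B_{j+1}$ and at least $gB_j/g_j$. So the chord is at least $\varphi_e/3$.

To the right of $g_1$ the function $\varphi_e$ is constant. At the other end $g_r/B_r=\tau^*$, so either $g_r=0$ or $\varphi_e(g)=g/\tau^*$ on $[0,g_r]$. Hence $r+1$ pieces suffice for coordinate $e$. ∎

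We can now return to generalized flows.

**Theorem 6** *Let $A$ be a gain matrix with $p$ columns. Let $\mathcal X$ be the vertex set of a nonempty bounded polyhedron $\{x:Ax=d,\ x\ge0\}$ or $\{y:A^{\mathsf T}y\le c\}$, and let $a,b$ satisfy the assumptions of Section 1. Then Newton's method with squaring finds an optimal vertex with $p^{O(1)}$ calls. In particular this holds for FGF and GCV.*

**Proof.** For the first form, Theorem 3 and Lemma 3 give a cover by $p^{O(1)}$ intervals that are $p^{O(1)}$-polarized, whatever the objective. For the second form, Lemma 4 transfers such a cover from the dual program to the slacks. Costs and weights are affine functions of the slacks, and they become linear when we append a coordinate fixed at 1, which is flat. In both cases Theorem 4 bounds the number of rounds, and Lemma 2 bounds the number of calls in each. ∎

## 5 Concluding Remarks

Two separate facts replace the limited spread of subset sums. The first is algebraic: the logarithms of computed numbers have limited spread, which makes halving the error cheap. The second is geometric: on a polytope of small straight-line complexity, the error can be halved only a few times. Theorems 2 and 5 show that the second fact does not come for free. The exponents in our bounds are large, and we have not tried to reduce them.

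Theorem 6 concerns the method with squaring. For the unmodified method on generalized flows, Theorem 4 implies that the errors occupy only polynomially many orders of magnitude. It does not bound the number of iterations spent within one order of magnitude, and we do not know whether that number is polynomial.

It is also open whether exact optimization takes polynomially many calls when $\mathcal X$ is an arbitrary subset of the vertices of a generalized flow polytope. For such sets we have only Theorem 1.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-Barrier Interior Point Methods Are Not Strongly Polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior Point Methods Are Not Worse than Simplex. In *Proc. 63rd IEEE Symposium on Foundations of Computer Science*, 2022.

[3] J. L. Bentley and A. C. Yao. An Almost Optimal Algorithm for Unbounded Searching. *Inform. Process. Lett.*, 5:82–87, 1976.

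[4] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh. A Strongly Polynomial Algorithm for Linear Programs with at Most Two Nonzero Entries per Row or Column. In *Proc. 56th ACM Symposium on Theory of Computing*, 2024.

[5] D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. An Accelerated Newton–Dinkelbach Method and Its Application to Two Variables per Inequality Systems. arXiv:2004.08634.

[6] W. Dinkelbach. On Nonlinear Fractional Programming. *Management Sci.*, 13:492–498, 1967.

[7] A. Frank and É. Tardos. An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization. *Combinatorica*, 7:49–65, 1987.

[8] M. X. Goemans, S. Gupta, and P. Jaillet. Discrete Newton's Algorithm for Parametric Submodular Function Minimization. In *Proc. IPCO*, 2017.

[9] R. Hassin. Approximation Schemes for the Restricted Shortest Path Problem. *Math. of Oper. Res.*, 17:36–42, 1992.

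[10] N. Kamiyama. A Simple Discrete Newton Method for the Quickest Transshipment Problem. arXiv:2611.07369, 2026.

[11] N. Megiddo. Combinatorial Optimization with Rational Objective Functions. *Math. of Oper. Res.*, 4:414–424, 1979.

[12] T. Radzik. Newton's Method for Fractional Combinatorial Optimization. Technical Report STAN-CS-92-1406, Stanford University, 1992.

[13] T. Radzik. Fractional Combinatorial Optimization. In *Handbook of Combinatorial Optimization*, pages 1311–1355. Springer, 2013.

[14] M. Schlöter, M. Skutella, and K. V. Tran. A Faster Algorithm for Quickest Transshipments via an Extended Discrete Newton Method. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, pages 90–102, 2022.

[15] Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations. Preprint, arXiv:2612.15390, 2026.

[16] S. A. Vavasis and Y. Ye. A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix. *Math. Prog.*, 74:79–120, 1996.

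[17] Q. Wang, X. Yang, and J. Zhang. A Class of Inverse Dominant Problems under Weighted $\ell_\infty$ Norm and an Improved Complexity Bound for Radzik's Algorithm. *J. Global Optim.*, 34:551–567, 2006.

[18] J. von Neumann. Ein System algebraisch unabhängiger Zahlen. *Math. Ann.*, 99:134–141, 1928.
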